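\documentclass{IEEEtran}

\usepackage{algorithm}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Overlay Routing under Hidden Time-Varying Cross Traffic: In-Band Feedback Needs Randomization and Exponential Backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the feedback that an overlay needs from a legacy FIFO underlay in order to route at full throughput. The underlay also carries cross traffic that the overlay does not see. All traffic may vary arbitrarily in time, as long as some routing keeps every link at load $1-\eps$ up to a bounded burst. We call feedback in-band if it is carried by packets that wait in the underlay queues. Examples are delays, counts of packets in flight, and queue lengths stamped on entry to a queue.

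We prove three results. First, for every $\gamma>0$ there is a feedforward network in which every deterministic in-band policy can be made unstable with a demand of only a $\gamma$ fraction of the spare capacity. Second, a randomized policy, run jointly by the overlay nodes with counts of packets in flight as its only feedback, is throughput optimal in every FIFO underlay whose cross-traffic routes are acyclic, provided the traffic is independent of its coins. In feedforward networks its mean backlog is at most $\exp(\mathrm{poly}(1/\eps))$. Third, exponential backlog is unavoidable. In one fixed feedforward network, under random cross traffic of known law, every in-band policy has mean backlog $\exp(\Omega(1/\eps))$. In that network, probes that bypass the queues give a deterministic policy with backlog $O(1/\eps)$.
\end{abstract}

\section{Introduction}

Throughput optimal routing algorithms such as backpressure \cite{tassiulas} need every node to take part. An overlay avoids this requirement. A few capable nodes make all routing decisions and reach each other through tunnels in a legacy network \cite{ron,jones}. The difficulty is that congestion then forms in queues which the overlay neither controls nor observes, and which it shares with traffic that is not its own.

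Paschos and Modiano \cite{paschos} gave an optimal policy for tunnels that do not overlap, using only the number of packets in flight. Rai, Singh and Modiano \cite{rai} showed that the related heuristic of \cite{jones} fails when tunnels overlap, and proposed a policy driven by the underlay queue lengths. They considered estimating these lengths from packet delays, and collecting them with probes that the underlay serves at high priority. In their simulations only the priority probes reached full throughput. They left open how little support from the underlay is enough. Later algorithms for partially controllable networks rely on observing or estimating the actions or the state of the underlay \cite{liang,liu}.

Time-varying traffic has mostly been studied with richer feedback. In the adversarial model of \cite{andrews}, stable source routing is possible when the load on each link is known \cite{afgz}. Scheduling algorithms that learn an unknown environment \cite{yang,huang,dai} restrict how fast the environment, or a reference policy, may change. In online routing with end-to-end feedback \cite{awerbuch}, delays are adversarial but do not depend on the load. A limit of end-to-end congestion control is proved in \cite{arun}, and concerns fairness under delay jitter. To our knowledge it was not known whether an overlay can be throughput optimal without bypassing the queues when the cross traffic is hidden and its variation is unrestricted.

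In this paper we answer that question for FIFO underlays. Let $\eps$ be the slack in link capacity. We obtain the following.
\begin{itemize}
\item Deterministic in-band policies guarantee no positive fraction of the spare capacity uniformly over feedforward networks (Theorem~\ref{thm:det}). With deterministic tie-breaking, this class contains the heuristics of \cite{jones,paschos} and the delay based schemes of \cite{rai}.
\item A randomized in-band policy is throughput optimal on every topology, when the cross-traffic routes are acyclic and the traffic is independent of its coins (Theorem~\ref{thm:rand}). It knows neither the routes inside the underlay nor $\eps$.
\item In a fixed feedforward network, every in-band policy has mean backlog $\exp(\Omega(1/\eps))$ under a suitable traffic law (Theorem~\ref{thm:exp}). With priority probes the backlog there is $O(1/\eps)$ (Proposition~\ref{prop:probe}).
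\end{itemize}
Both lower bounds allow a central controller that knows the topology, and allow each packet to record the full history of every queue it joins. Thus, of the two features of the probes in \cite{rai}, stamping and priority, stamping alone does not remove the obstacle.

The lower bounds come from one conflict. A link with fluctuating spare capacity stays busy only if its queue covers the time that the overlay needs to react. With in-band feedback, that time is the sum of the queueing delays along a tunnel, and on a long tunnel most queues are much shorter than this sum. The randomized policy escapes by working at a random time scale, at which the cross traffic is likely to look constant. This use of a random scale follows the local repetition lemma of Feige, Koren and Tennenholtz \cite{feige}; see also \cite{drucker}. Random processes built on dyadic intervals were used for lower bounds in online learning in \cite{dekel,feige}.

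Section II gives the model. Section III treats priority probes and prepares the lower bounds. Section IV gives the counterexample for deterministic policies, Section V the randomized policy, and Section VI the exponential lower bound. The analysis of the randomized policy is in the Appendix.

\section{Model}

Time is slotted and the network starts empty. An interval $I$ is a set of consecutive slots, and $|I|$ is their number.

\subsection{Overlay}
Let $\mathcal{O}$ be the set of overlay nodes and $L$ the set of tunnels. A tunnel $l$ is a path of distinct links from an overlay node $l^-$ to an overlay node $l^+$. A direct link is a tunnel of length one. Any family of paths is allowed.

Each commodity $k\in\mathcal{K}$ has a destination in $\mathcal{O}$, which every overlay node can reach through tunnels. In slot $t$, $A_i^k(t)$ packets of commodity $k$ arrive at overlay node $i$. The backlog there is $Q_i^k(t)$, and it is zero at the destination.

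In each slot the policy chooses how many packets of each commodity to inject into each tunnel. It may also inject dummy packets, which are discarded on exit. A packet is \emph{in flight} until it leaves the last link of its tunnel and is delivered to $l^+$.

\subsection{Underlay}
Each link $e$ has an integer capacity $c_e\ge1$ and an unbounded FIFO queue, whose length at the start of slot $t$ is $Q_e(t)$. In slot $t$ the link transmits its first $\min(Q_e(t),c_e)$ packets, and the rest of its capacity is \emph{unused}. At the end of the slot, the packets just forwarded to $e$ or injected at $e$ join the queue. A fixed deterministic rule orders them. If their number is $a_e(t)$, then
\begin{equation}\label{eq:lindley}
Q_e(t+1)=[Q_e(t)-c_e]^+ + a_e(t).
\end{equation}

The underlay also carries \emph{cross traffic} on a finite set of routes, with $b_r(t)$ packets injected on route $r$ in slot $t$. We assume that these routes are acyclic: the links have levels $1,\dots,h$, and the level strictly increases along each cross route. Without some such assumption the cross traffic alone can make FIFO unstable \cite{andrews}. The case $h=1$ is \emph{single-link} cross traffic. The network is \emph{feedforward} if one order of the links is respected by all tunnels and all cross routes. FIFO is universally stable in such networks, as assumed in \cite{rai}.

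For $0<\eps<1$, the traffic $(A,b)$ is \emph{$(\eps,\sigma)$-admissible} if there are real flows $y_l^k(t)\ge0$ with the following two properties. At every node $i$ other than the destination of $k$,
\begin{equation}\label{eq:cons}
\sum_{l:l^-=i}y_l^k(t)-\sum_{l:l^+=i}y_l^k(t)=A_i^k(t).
\end{equation}
For every link $e$ and interval $I$,
\begin{equation}\label{eq:adm}
\sum_{t\in I}\Big(\sum_{r\ni e}b_r(t)+\sum_{l\ni e}\sum_k y_l^k(t)\Big)\le(1-\eps)c_e|I|+\sigma .
\end{equation}
The traffic is fixed in advance, or is random and independent of the policy's coins.

Let $Z(t)$ be the number of packets in all overlay and link queues. The \emph{mean backlog} is
$$\bar Z=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Z(t).$$
A policy is \emph{throughput optimal} if $\bar Z<\infty$ for every traffic sequence that is admissible for some $\eps$ and $\sigma$. The letter $C$ denotes constants that depend only on the network and $\sigma$, and may change between occurrences. By admissibility, $A_i^k(t)\le C$ and $b_r(t)\le C$.

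\subsection{Feedback}
A packet may record anything that has happened at a link up to the slot in which it joins that link's queue. The overlay may also send empty probes. These use no capacity, record the same information, and leave a link when a packet in their position would.

A policy is \emph{in-band} if its injections in slot $t$ are a function of its coins, the overlay arrivals, and the packets and probes delivered before slot $t$. The overlay nodes share all of this information instantly. The policy may depend on the topology and on $\eps$ and $\sigma$.

\section{Background}

We begin with a standard bound, and use it to see what priority probes achieve.

\begin{lemma}\label{lem:ff}
Let the network be feedforward and $\beta\ge1$. Suppose the underlay holds at most $\beta$ packets at time $t_0$. Suppose also that in each later interval $I$, at most $c_e|I|+\beta$ packets are injected on paths through each link $e$. Then the underlay always holds at most $C\beta$ packets.
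\end{lemma}
\begin{proof}
Use induction along the order of the links. A packet that joins $e$ during $I$ was injected during $I$ or was in an earlier queue at the start of $I$. So at most $c_e|I|+C\beta$ packets join, and (\ref{eq:lindley}) gives $Q_e\le C\beta$.
\end{proof}

A priority probe records queue lengths without waiting in the queues. Sending one on each tunnel in each slot reveals these lengths with a constant lag.

\begin{proposition}\label{prop:probe}
Consider a feedforward network with single-link cross traffic. Suppose the overlay knows the network, its ordering rule, $\eps$ and $\sigma$, and learns every queue length on its tunnels with a lag of at most $D$ slots. Then a deterministic policy has $Z(t)\le C(D+1/\eps)$ for all $t$ and all $(\eps,\sigma)$-admissible traffic.
\end{proposition}
\begin{proof}
By (\ref{eq:lindley}), the queue lengths reveal $a_e(t)$. By induction on $t$, the overlay can track its own packets, subtract them, and recover the cross traffic on its tunnels.

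Divide time into frames of $F=\lceil\sigma/\eps\rceil+1$ slots. By (\ref{eq:adm}), the arrivals of a frame are carried by some flow which, together with the cross traffic of that frame, loads each link by at most $c_eF$. The overlay computes such a flow and injects it $D+1$ slots after the frame ends. It rounds down the cumulative total for each tunnel and commodity, and uses dummies when a queue is empty.

Each link is then loaded by at most $c_e|I|+C(D+F)$ in any interval $I$, so Lemma~\ref{lem:ff} bounds the underlay. By (\ref{eq:cons}) and this bound on the packets in flight, the arrivals to an overlay queue in any interval exceed its scheduled departures by at most $C(D+F)$. This bounds the overlay queues.
\end{proof}

In-band information is slower. Define
$$f_e(t)=t+\max\{1,\lfloor Q_e(t)/c_e\rfloor\}.$$

\begin{lemma}\label{lem:causal}
Suppose that in two runs link $e$ receives the same arrivals, with the same records, in all slots before $t$. Then its departures and their records agree in all slots before $f_e(t)$.
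\end{lemma}
\begin{proof}
The two runs have the same $Q_e(t)$. Anything that joins in slot $s$ is behind at least $[Q_e(s)-c_e]^+$ packets, so it leaves in slot $f_e(s)$ or later. Since $Q_e(s+1)\ge Q_e(s)-c_e$, the function $f_e$ is nondecreasing. Hence only arrivals from before slot $t$ can leave before $f_e(t)$. Later arrivals affect neither their departure slots nor their records.
\end{proof}

Both lower bounds use a \emph{ladder}. It has one source and one destination, joined by $d$ layers in series. Each layer has $\kappa$ parallel links of capacity $c$. Every path that takes one link from each layer is a tunnel, and the cross traffic is single-link. We take $1/\eps$ to be an integer. Slots divisible by $1/\eps$ have no arrivals and no cross traffic, and the other slots are \emph{active}. If the load on each link is at most $c$ in every active slot, the traffic is $(\eps,c)$-admissible.

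Let $U_j(T)$ be the capacity unused in layer $j$ before time $T$. Let $Y_j(T)$ count the source arrivals and the cross packets of layer $j$ before $T$. Layer $j$ has transmitted all but at most $Z(T)$ of these packets, so
\begin{equation}\label{eq:idle}
U_j(T)\le\kappa cT-Y_j(T)+Z(T).
\end{equation}
A stable policy therefore cannot leave much capacity unused.

\section{Counterexample for Deterministic Policies}

\begin{theorem}\label{thm:det}
For every $\gamma\in(0,1]$ there are a unit-capacity ladder and an $\eps>0$ with the following property. Let $\lfloor\gamma i\rfloor$ packets arrive at the source in the first $i$ active slots, for every $i$. Then for every deterministic in-band policy there is cross traffic under which
$$\limsup_{t\to\infty}Z(t)/t>0,$$
although the traffic would be $(\eps,1)$-admissible even with one arrival in every active slot.
\end{theorem}

The backlog falls by at most a constant per slot, so this implies $\bar Z=\infty$.

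\begin{proof}
Fix an integer $m>4/\gamma$, and let
$$g=16m^2,\qquad d=mg,\qquad \kappa=2g,\qquad \eps=\frac1{\kappa m}.$$
Split the layers into $m$ groups of $g$ consecutive layers. In each active slot, one link of each layer is \emph{open} and receives no cross packet, and each other link receives one. The open links form a free tunnel, which proves the claim about admissibility. We choose the open links by simulating the policy over consecutive periods $[t_n,t_{n+1})$ of lengths $\Delta_n$, with $t_0=0$.

A layer \emph{rotates} in a period if its open link in slot $t$ is the one numbered $t \bmod \kappa$. Each of its links then lacks a cross packet in at most $\Delta_n/\kappa+\eps\Delta_n+2\le\Delta_n/g+2$ slots. Let $x_e(t)$ count the overlay packets that join $e$ in $[t_n,t)$. For $t_n\le t\le t_{n+1}$, a link of a rotating layer satisfies
\begin{equation}\label{eq:rot}
Q_e(t)\ge Q_e(t_n)+x_e(t)-\Delta_n/g-2 .
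\end{equation}

\emph{The barrier.} Let $\mu_j$ be the shortest queue length in layer $j$ at time $t_n$. The barrier is a group with the largest sum of the $\mu_j$. Call that sum $S_n$, and set
$$\Delta_n=\max\{g,\lfloor S_n/4\rfloor\}\ge S_n/8 .$$
All layers of the barrier rotate. By (\ref{eq:rot}), throughout the period a link in barrier layer $j$ has
$$f_e(t)-t\ge\max\{1,\mu_j-\Delta_n/g-2\}\ge\frac{\mu_j-\Delta_n/g}{3}.$$
Summed over the barrier, these delays are at least $\max\{g,(S_n-\Delta_n)/3\}\ge\Delta_n$. Apply Lemma~\ref{lem:causal} to the barrier layers in turn. It shows that whatever leaves the barrier during the period is already determined at $t_n$. In particular, it does not depend on our choices in the other layers.

\emph{The other layers.} We fix the layers after the barrier one at a time, in order. This determines all deliveries in the period, and hence all injections of the policy. We then fix the layers before the barrier, in order. When the turn of a layer comes, its overlay arrivals for the whole period are determined. So we know $z_e=Q_e(t_n)+x_e(t_{n+1})$ for each of its links. There are two cases.
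\begin{itemize}
\item If some $z_e\le\Delta_n/m$, keep that link open for the whole period. It leaves at least $(1-1/m)\Delta_n$ capacity unused.
\item Otherwise rotate the layer, and call it \emph{loaded}. By (\ref{eq:rot}) and $\Delta_n\ge g\ge6m$, each of its queues ends the period with at least $\Delta_n/m-3\Delta_n/g\ge\Delta_n/(2m)$ packets.
\end{itemize}

\emph{Counting.} Let $\nu_n$ layers be loaded in period $n$. Some group contains at least $\nu_n/m$ of them, so $S_{n+1}\ge\nu_n\Delta_n/(2m^2)$. Therefore
$$\nu_n\Delta_n\le16m^2\Delta_{n+1}=g\Delta_{n+1}.$$
Suppose that $Z(t)=o(t)$, and let $T=t_p$ with $p\to\infty$. Since $S_p\le Z(T)$, we have $\Delta_p=o(T)$. Hence
\begin{align*}
\sum_jU_j(T)&\ge\Big(1-\frac1m\Big)\sum_{n<p}(d-g-\nu_n)\Delta_n\\
&\ge\Big(1-\frac1m\Big)(dT-2gT-g\Delta_p)\\
&\ge(1-3/m)\,dT-o(T).
\end{align*}
On the other hand, $Y_j(T)\ge(\kappa-1+\gamma)(1-\eps)T-O(1)$. So (\ref{eq:idle}) gives $U_j(T)\le(1-\gamma+1/m)T+o(T)$ for each $j$. Together these give $\gamma\le4/m$, a contradiction.
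\end{proof}

\section{Randomized Solution}

The traffic in Theorem~\ref{thm:det} changes on exactly the time scale of the policy's feedback. We now let the policy hide that scale.

The policy works in epochs. In each epoch it fixes backpressure weights, draws a time scale, and uses a bandit algorithm to find tunnel rates of large total weight. It pauses whenever too many packets are in flight. The bandit algorithm is EXP3 \cite{auer}, and we use the following guarantee \cite[Theorem 3.1]{bubeck}. With $m$ arms, $K$ rounds, and rewards in $[0,1]$ that may depend on past plays, the expected regret to any fixed arm is at most $\sqrt{2Km\ln m}$.

Let $\bar c$ be the largest capacity of the first link of a tunnel. This is all that the policy knows about the underlay. For integers $N\ge2$, define
\begin{align*}
\mathcal{X}_N&=\{0,1/N,2/N,\dots,\bar c\}^L, & K_N&=2N^2|\mathcal{X}_N|^2,\\
M_N&=N^3K_N, & T_N&=M_N^{N^2}.
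\end{align*}
Algorithm~\ref{alg:rsp} gives the details.

\begin{algorithm}[h!]
\caption{Random Scale Policy (RSP)}
\label{alg:rsp}
In each epoch:
\begin{enumerate}
\item Let $q=\sum_{i,k}Q_i^k$. Let $N$ be the largest integer $N\ge2$ with $NT_N\le q$, or $N=2$ if there is none.
\item For each tunnel let $w_l=\max_k(Q^k_{l^-}-Q^k_{l^+})$. During the epoch, $l$ carries only one maximizing commodity, with dummies when its queue is empty.
\item Inject nothing for $T_N/N$ slots.
\item Draw $j$ uniformly from $\{0,\dots,N^2-1\}$. Set $u=M_N^{\,j}$ and $\theta=Nu$. The next $T_N$ slots are the \emph{main part}. Divide it into \emph{blocks} of $M_Nu$ slots, and each block into $K_N$ \emph{rounds} of $R=N^2\theta$ slots.
\item In each block run a fresh copy of EXP3 with arms $\mathcal{X}_N$. A round with arm $x$ is played as follows.
\begin{itemize}
\item Begin a \emph{stretch}. In its $i$th slot, inject $\lfloor ix_l\rfloor-\lfloor(i-1)x_l\rfloor$ packets into each tunnel $l$.
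\item If a slot of the stretch begins with more than $\theta$ packets in flight, raise an \emph{alarm} instead. Inject nothing for $N\theta$ slots, and then begin a new stretch.
\item Inject nothing in the last $N\theta$ slots of the round.
\end{itemize}
The reward is $\sum_lw_lX_l$, where $X_l$ is the number of packets injected into $l$ in the round. It is rescaled to $[0,1]$ from the range $\pm q\bar c|L|R$, and is taken to be $0$ if $q=0$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rand}
RSP is throughput optimal in every FIFO network with acyclic cross routes. If the network is feedforward, then for all $(\eps,\sigma)$-admissible traffic and all $T$,
$$\frac1T\sum_{t<T}\E Z(t)\le\exp\big(C\eps^{-2h-2}\ln(2/\eps)\big).$$
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The tunnels may form cycles of links, so the first statement does not need a universally stable underlay.

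\section{Lower Bound on the Backlog}

We now show that the exponential in Theorem~\ref{thm:rand} is not an artifact of RSP. The cross traffic will consist of bursts of many lengths, so that some bursts match whatever feedback delay the policy has.

Take the ladder with $d=48$ and $\kappa=c=2$. Two packets arrive at the source in each active slot. Fix numbers $p_0\ge p_1\ge\dots\ge0$ with $\sum_ap_a\le1/512$. For each layer $j$ and each dyadic interval $J=[i2^a,(i+1)2^a)$, draw an independent mark. The mark equals each of the two links of the layer with probability $p_a$, and is blank otherwise. An interval whose mark is not blank is a \emph{burst} of that layer. Almost surely each slot lies in finitely many bursts.

In an active slot that lies in no burst of a layer, each link of the layer receives one cross packet. In any other active slot, the link that marks the longest burst containing the slot receives none, and its partner receives two. Each layer always has two units of spare capacity in an active slot, so the traffic is $(\eps,2)$-admissible.

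\begin{theorem}\label{thm:exp}
For this traffic, if $p_n>64\eps$, then every in-band policy has $\bar Z\ge2^n/96$. This includes randomized policies that know the law of the traffic.
\end{theorem}

For small $\eps$, take $p_0=\dots=p_n=65\eps$ with $n+1=\lfloor1/(33280\eps)\rfloor$, and all other $p_a=0$. Then
$$\bar Z\ge\exp(\Omega(1/\eps)).$$
Proposition~\ref{prop:probe} gives backlog $O(1/\eps)$ for the same network and traffic. One may instead take $p_a$ proportional to $2^{-(\alpha-1)a}$ with $\alpha>1$. The burst lengths then have a power-law tail of index $\alpha$, as in models of self-similar traffic \cite{willinger}, and $\bar Z=\Omega(\eps^{-1/(\alpha-1)})$.

\begin{proof}
Let $H=2^n/d$, and suppose that $\bar Z<H/2$. Since $Z\ge2d$ after each active slot, we have $H>1$. Also $\eps<1/32$. Fix a large horizon $T$. Terms $O(1)$ do not depend on $T$. The plan is to find many places where one extra burst would waste capacity before the policy could respond.

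\emph{Step 1: the feedback loop.} We follow a signal that circles through the layers, returning from the last layer to the first. Let $\tau_0=0$ and $j(i)=1+(i\bmod d)$. Let $e_i$ be a link with the shorter queue in layer $j(i)$ at time $\tau_i$. Set
$$\tau_{i+1}=f_{e_i}(\tau_i),\qquad\Delta_i=\tau_{i+1}-\tau_i.$$
Then $Q_{e_i}(\tau_i)\le2\Delta_i+1\le3\Delta_i$.

Let $i\ge d$. Suppose we keep the policy's coins and change the cross traffic only in layer $j(i)$, and only from slot $\tau_{i-d}$ on. By Lemma~\ref{lem:causal}, the departures from that layer are unchanged before $\tau_{i-d+1}$. Those from the next layer are then unchanged before $\tau_{i-d+2}$, and so on. When the deliveries are unchanged before some time, so are the injections. After $d$ steps we conclude that
\begin{equation}\label{eq:loop}
\text{overlay arrivals to $e_i$ are unchanged before }\tau_i .
\end{equation}

\emph{Step 2: most loops are short.} Let $\mathcal{I}$ be the set of $i\ge d$ with $\tau_{i+1}\le T$. For $i\in\mathcal{I}$, put $\Lambda_i=\min\{\tau_i-\tau_{i-d},2^n\}$. Choose a dyadic interval $J_i\subseteq[\tau_i-\Lambda_i,\tau_i)$ with $|J_i|>\Lambda_i/4$. The intervals $J_i$ that belong to one layer are disjoint.

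Call step $i$ long if $\Delta_i>H$, and let $T_{\rm long}$ count the slots before $T$ that lie in long steps. After $x$ slots of a long step, layer $j(i)$ still holds at least $4(\Delta_i-x)$ packets. This averages more than $2H$ over any initial part of the step. So $2H\,T_{\rm long}\le\sum_{t<T}Z(t)$, and $\E T_{\rm long}\le T/4$ for large $T$.

We have $\Lambda_i\ge\sum_{r=i-d}^{i-1}\min\{\Delta_r,H\}$. All but $O(1)$ of the steps that start before $T$ occur in $d$ of these sums. Hence
\begin{equation}\label{eq:len}
\E\sum_{i\in\mathcal{I}}|J_i|\ge\frac d4(T-\E T_{\rm long})-O(1)\ge\frac{3dT}{16}-O(1).
\end{equation}

\emph{Step 3: charging unused capacity to bursts.} For a dyadic interval $J=[s,s+m)$, let $J^+=[s,s+4m)$. Call $[s-4m,s+4m)$ the \emph{halo} of $J$. Say that $J$ is \emph{isolated} in a layer if that layer has no other burst $J'$ with $|J'|\ge|J|$ and $J'^+\cap J^+\ne\emptyset$. This does not depend on the mark of $J$. An interval that is not isolated lies inside the halo of such a burst $J'$.

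For a link $e$, define $W(J,e)$ as follows. If $J$ is marked $e$ and is isolated in the layer of $e$, it is the capacity unused by $e$ in $J^+\cap[0,T)$. Otherwise it is zero. The isolated bursts of one layer have disjoint sets $J^+$, so
$$\sum_{J,e}W(J,e)\le\sum_jU_j(T).$$
Let $W^*(J,e)$ be the value of $W(J,e)$ in the run where the mark of $J$ in that layer is reset to $e$, and all other marks and coins are kept. By independence, $\E W(J,e)=p_a\E W^*(J,e)$ when $|J|=2^a$. The pairs $(J_i,e_i)$ are distinct and have $|J_i|\le2^n$. Since $W^*\ge0$,
\begin{equation}\label{eq:insert}
\E\sum_jU_j(T)\ge p_n\,\E\sum_{i\in\mathcal{I}}W^*(J_i,e_i).
\end{equation}

\emph{Step 4: the effect of one extra burst.} Call a slot \emph{quiet} for a layer if it is active and lies in the halo of no burst of that layer. Let $G_i$ count the slots of $J_i$ that are quiet for layer $j(i)$. We claim that
\begin{equation}\label{eq:gain}
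W^*(J_i,e_i)\ge G_i-3\Delta_i .
\end{equation}
This is trivial if $G_i=0$. Otherwise $J_i$ is isolated, so in the modified run $e_i$ receives no cross packet during $J_i$. In the original run it receives at least $G_i$. The cross traffic outside $J_i$ is the same in both runs. By (\ref{eq:loop}), so are the overlay arrivals to $e_i$ before $\tau_i$.

Let $s$ be the first slot of $J_i$. The two runs have the same $Q_{e_i}(s)$, and the modified run has at least $G_i$ fewer arrivals to $e_i$ in $[s,\tau_i)$. Its queue at $\tau_i$ can be shorter by at most $Q_{e_i}(\tau_i)\le3\Delta_i$. So it leaves at least $G_i-3\Delta_i$ capacity unused in $[s,\tau_i)$. This interval lies in $J_i^+\cap[0,T)$, which proves (\ref{eq:gain}).

\emph{Step 5: summing.} A slot lies in the halos of at most $8$ dyadic intervals of each length. So in a given layer it lies in the halo of a burst with probability at most $16\sum_ap_a\le1/32$. At most $T/32+1$ slots before $T$ are inactive. Thus each layer has at most $T/16+1$ slots before $T$ that are not quiet, in expectation.

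Now use (\ref{eq:len}), (\ref{eq:gain}), the disjointness of the $J_i$ within a layer, and $\sum_{i\in\mathcal{I}}\Delta_i\le T$. Since $d=48$,
\begin{align*}
\E\sum_{i\in\mathcal{I}}W^*(J_i,e_i)&\ge\frac{3dT}{16}-\frac{dT}{16}-3T-O(1)\\
&=\frac{dT}{16}-O(1).
\end{align*}
By (\ref{eq:idle}), $U_j(T)\le4\eps T+4+Z(T)$. Since $\bar Z<H$, there are arbitrarily large $T$ with $\E Z(T)\le H$. For these $T$, (\ref{eq:insert}) gives $4\eps\,dT\ge p_ndT/16-O(1)$. This contradicts $p_n>64\eps$.
\end{proof}

\section{Conclusion}

We determined when in-band feedback supports throughput optimal overlay routing over a FIFO underlay with hidden, time-varying cross traffic. In the worst case deterministic policies cannot achieve it. A randomized policy can, if the cross routes are acyclic and the traffic is independent of its coins. The worst-case backlog is then exponential in $1/\eps$, even in a network where priority probes make it linear.

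The exponents do not match. For feedforward networks with single-link cross traffic, the logarithm of the best worst-case backlog is $O(\eps^{-4}\ln(1/\eps))$, and on the ladder it is $\Omega(1/\eps)$. The bounds are asymptotic: the ladders have very many tunnels, and RSP is too slow for practical use. RSP also needs the overlay nodes to cooperate. Finally, the lower bounds as proved do not cover information stamped when a packet leaves a queue.

\appendix[Proof of Theorem \ref{thm:rand}]

Fix $(\eps,\sigma)$-admissible traffic. We may assume that it is deterministic, by conditioning on it.

\subsection{Two properties of the underlay}

The first lemma shows that a bad choice of rates does limited harm.

\begin{lemma}\label{lem:drain}
There is a constant $C_0$, depending only on the network and $\sigma$, such that the following hold. Suppose the underlay holds at most $\beta\ge1$ packets at time $t_0$.
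\begin{enumerate}
\item If at most $\beta$ overlay packets are in flight at all times in $[t_0,t_1]$, then the underlay holds at most $C\beta\eps^{-h}$ packets throughout $[t_0,t_1]$.
\item If the overlay stops injecting at $t_0$, then from time $t_0+C\beta/\eps$ until it resumes, the underlay is \emph{clean}: it holds no overlay packets and at most $C_0$ cross packets.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $m_e$ be the maximum of $Q_e$ on $[t_0,t_1]$, and let $m'_e$ be the sum of these maxima over the links of lower level. In an interval $I\subseteq[t_0,t_1)$, at most $(1-\eps)c_e|I|+\sigma+m'_e$ cross packets join $e$. By FIFO, each packet in the queue was there at $t_0$ or joined within the last $\lceil m_e/c_e\rceil$ slots. Hence
$$m_e\le2\beta+(1-\eps)(m_e+c_e)+\sigma+m'_e .$$
Thus $m_e\le(2\beta+c_e+\sigma+m'_e)/\eps$, and induction on the level gives the claim.

2) At most $\beta$ overlay packets join any link after $t_0$. By (\ref{eq:lindley}) and induction on the level, all queues stay below $C\beta$. So all overlay packets leave within $C\beta$ slots.

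Now use induction on the level again. Once all queues of lower level stay below a constant, at most $(1-\eps)c_e|I|+C$ packets join $e$ in an interval $I$. By (\ref{eq:lindley}), within $C\beta/\eps$ further slots $Q_e$ falls below a constant and stays there.
\end{proof}

The second lemma shows that nearly constant inputs keep the queues short. We use a theorem of Bramson \cite{bramson,bramsonbook}. Consider an open FIFO fluid network with constant positive input rates. Suppose all classes at a station have the same service time, and each station has load below one. Then there is a $\tau$ such that every fluid solution with initial content $z$ is empty at all times $t\ge\tau z$.

\begin{lemma}\label{lem:smooth}
There are $\delta\in(0,1]$ and $\Gamma\ge1$, depending only on the network and $\eps$, with the following property. Assign a rate $\nu_r$ to each tunnel and cross route $r$, so that each link has load at most $(1-\eps/4)c_e$. Suppose the underlay holds at most $\beta\ge1$ packets at $t_0$. Suppose also that in every interval $I\subseteq[t_0,t_1)$, the number of packets injected on each $r$ is within $\beta+\delta|I|$ of $\nu_r|I|$. Then the underlay holds at most $\Gamma\beta$ packets throughout $[t_0,t_1]$.

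In a feedforward network one can take $\delta=\eps/C$ and $\Gamma=C$.
\end{lemma}
\begin{proof}
In a feedforward network, with $\delta=\eps/C$ each link is loaded by at most $c_e|I|+C\beta$. So Lemma~\ref{lem:ff} applies.

In general, suppose the statement fails. For each integer $n$, take a counterexample with $\delta=1/n$ and $\Gamma=n$, and let $\beta_n$ be its value of $\beta$. Move the time origin to the first time at which the content exceeds $z_n=n\beta_n$. After that time, replace the input by evenly spaced packets at the rates $\nu_r$. Divide time and all counts by $z_n$.

Along a subsequence, the rates converge and the starting time tends to some $-s\in[-\infty,0]$. The cumulative arrivals and departures of each route at each link are asymptotically Lipschitz. So along a further subsequence they converge uniformly on compact sets, as do the queue contents.

The limit has constant input rates, and each link works at full rate when it is not empty. The packets in queue $e$ at time $t$ are the next $Q_e(t)$ to leave, which takes $Q_e(t)/c_e$ slots up to an error of one. Hence the limit satisfies the FIFO fluid equations, with service time $1/c_e$ at link $e$ and loads at most $1-\eps/4$.

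The content of the limit is at most $1$ before time $0$, and equals $1$ at time $0$. If $s<\infty$, it is $0$ at time $-s$. Routes of limiting rate zero hold no fluid and can be dropped. This is immediate if $s<\infty$, and follows from the bounded waiting times if $s=\infty$. Apply Bramson's theorem from time $-s$ if $s<\infty$, and from time $-\tau$ otherwise. It gives content $0$ at time $0$, a contradiction.
\end{proof}

\subsection{Large epochs start each stretch clean}

Let
$$N_0=\big\lceil C_1\max\{\eps^{-h-1},\Gamma/(\delta\eps)\}\big\rceil,\qquad q^*=N_0T_{N_0},$$
where $C_1$ is a sufficiently large constant that depends only on the network and $\sigma$. An epoch is \emph{large} if $N\ge N_0$, which means $q\ge q^*$. Otherwise it is \emph{small}. Note that $T_N\ge N^2T_{N-1}$.

The policy injects only when at most $\theta$ packets are in flight. So an injection never raises that number above $C\theta$.

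Consider a run of small epochs that starts with a clean underlay. At most $CT_{N_0-1}$ packets are ever in flight. By Lemma~\ref{lem:drain}, the underlay holds at most $\beta_0=C\eps^{-h}T_{N_0-1}$ packets during the run, and we may take $\beta_0\ge C_0$.

Now consider a large epoch that starts with at most $\beta_0$ packets in the underlay. Its initial silence lasts $T_N/N\ge NT_{N_0-1}\ge C\beta_0/\eps$ slots, so its main part starts clean. A stretch that starts clean leaves at most $C\theta\eps^{-h}$ packets in the underlay. It is followed by at least $N\theta\ge C\theta\eps^{-h-1}$ silent slots, so the underlay is clean again.

By induction, every epoch starts with at most $\beta_0$ packets in the underlay. Moreover, in a large epoch every round and every stretch starts clean, whichever arms are played, and the epoch ends clean.

\subsection{Analysis of a large epoch}

Condition on the past. Write $T=T_N$ and $M=M_N$, and let $Q_i^k$ denote the backlogs at the start of the epoch. Then $|w_l|\le q$ and $T\le q/N$.

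\emph{A good arm for each block.} Let $\eps'=\eps/(2|\mathcal{O}|^2|\mathcal{K}|)$. For each node $i$ and commodity $k$, add to $y$ a flow of rate $\eps'$ along a path of at most $|\mathcal{O}|$ tunnels from $i$ to the destination. The new flow $\tilde y$ satisfies (\ref{eq:adm}) with $\eps/2$ in place of $\eps$. By (\ref{eq:cons}) and the definition of $w_l$,
\begin{align}
\sum_lw_l\sum_k\tilde y_l^k(t)&\ge\sum_{l,k}(Q^k_{l^-}-Q^k_{l^+})\,\tilde y_l^k(t)\nonumber\\
&=\sum_{i,k}Q_i^kA_i^k(t)+\eps'q .\label{eq:ref}
\end{align}
For each block, average $\sum_k\tilde y_l^k(t)$ over the block and round it down to a multiple of $1/N$. Call the resulting vector $x^*$.

A block has at least $N\ge4\sigma/\eps$ slots. So $x^*$ and the block averages of the cross traffic together load each link by at most $(1-\eps/4)c_e$. In particular, $x^*\in\mathcal{X}_N$. The rounding changes the weight per slot by at most $Cq/N$.

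\emph{The random scale.} Let $b^{(j)}(t)$ be the average of the vector $(b_r)_r$ over the aligned interval of $M^j$ slots of the main part that contains $t$. Put $v^{(j)}=b^{(j)}-b^{(j+1)}$.

The sequences $v^{(j)}$, $0\le j<N^2$, are mutually orthogonal components of $b$. So their squared norms sum to at most $\sum_t\|b(t)\|^2\le CT$. For the random $j$ drawn by the policy, write $v=v^{(j)}$. Then
\begin{equation}\label{eq:energy}
\E\sum_t\|v(t)\|^2\le CT/N^2 .
\end{equation}
Note that $b^{(j+1)}$ is the block average.

\emph{The good arm raises few alarms.} Suppose $x^*$ is played in a round and one of its stretches ends in an alarm. Let $\beta=\theta/\Gamma=Nu/\Gamma$, so that $\beta\ge C_1u$. The stretch starts clean and ends with more than $\Gamma\beta$ packets in the underlay.

Apply Lemma~\ref{lem:smooth} with the rates $x^*$ and $b^{(j+1)}$. Its condition on the injections must fail. The injections into each tunnel deviate from their rate by at most $1$. So for some cross route $r$ and some interval $I$ inside the stretch,
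$$\Big|\sum_{t\in I}\big(b_r(t)-b_r^{(j+1)}(t)\big)\Big|>\beta+\delta|I| .$$
Replacing $b_r$ by $b_r^{(j)}$ changes this sum only through the two ends of $I$, and by at most $Cu\le\beta/2$. Hence $\sum_{t\in I}|v_r(t)|>\beta/2+\delta|I|$. Since $|v_r|\le\delta+v_r^2/(4\delta)$, we get
$$\sum_{t\in I}v_r(t)^2>2\delta\beta .$$
Let $\mathcal{E}$ be the sum of $\|v(t)\|^2$ over the round. The stretches are disjoint, so the round has at most $\Gamma\mathcal{E}/(2\delta\theta)$ alarms.

Each alarm costs at most $N\theta$ slots, and so does the end of the round. Rounding costs less than one packet per tunnel and stretch. Since $N\theta=R/N$, the reward of $x^*$ in this round, before rescaling, is at least
\begin{equation}\label{eq:reward}
R\sum_lw_lx_l^*-Cq\Big(\frac RN+\frac{N\Gamma\mathcal{E}}{\delta}\Big).
\end{equation}
This holds whatever was played earlier, because each round starts clean.

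\emph{The drift.} Given $j$, the arm $x^*$ of each block is fixed in advance. By the choice of $K_N$, the expected regret of EXP3 in a block is at most $K_N/N$ in rescaled units. Over the epoch this amounts to at most $CqT/N$ before rescaling.

Let $X_l$ now count all packets injected into $l$ in the epoch. Combining the regret bound with (\ref{eq:ref}), (\ref{eq:energy}) and (\ref{eq:reward}),
\begin{equation}\label{eq:weight}
\E\sum_lw_lX_l\ge\sum_{t}\sum_{i,k}Q_i^kA_i^k(t)+\eps'qT-\frac{C\Gamma qT}{\delta N},
\end{equation}
where $t$ runs over the main part.

Let $V=\frac12\sum_{i,k}(Q_i^k)^2$, and let $\Delta V$ be its change over the epoch. Each overlay queue ends at most at $[Q_i^k-\text{out}]^++\text{in}$. Here ``out'' counts its injections, including dummies. ``In'' counts the packets sent toward it, its external arrivals, and the packets left in flight from earlier epochs. The last group has at most $\beta_0\le T/N$ packets, and at most $CT/N$ packets arrive during the initial silence. Squaring and summing,
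$$\Delta V\le\sum_t\sum_{i,k}Q_i^kA_i^k(t)-\sum_lw_lX_l+\frac{CqT}{N}+CT^2 .$$
Since $T\le q/N$ and $N\ge C_1\Gamma/(\delta\eps)$, (\ref{eq:weight}) gives
\begin{equation}\label{eq:drift}
\E\Delta V\le-\eps'qT/2 .
\end{equation}

\subsection{The mean backlog}

Let epoch $n$ start at time $t_n$, have length $D_n$, and have initial overlay backlog $q_n$. In a large epoch $D_n\le2T_N$, so (\ref{eq:drift}) bounds the drift by $-\eps'q_nD_n/4$. In a small epoch all overlay queues stay below $Cq^*$. So in both cases
$$\E[\Delta V_n\mid\text{past}]\le-\eps'q_nD_n/4+C(q^*)^2D_n .$$
Also $D_n\le2\max\{q_n,q^*\}$ and $\beta_0\le q^*$. The backlog grows by at most $C$ per slot, so $Z(t)\le C(q_n+q^*)$ throughout epoch $n$.

Fix a horizon $S\ge q^*$, and let $\iota$ be the first index with $t_\iota\ge S$. This is a bounded stopping time. Since $q_n\le Ct_n$, we have $t_\iota\le CS$. Sum the drift over $n<\iota$, and use $V\ge0$ and $V=0$ at time $0$. This gives
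$$\E\sum_{n<\iota}q_nD_n\le C(q^*)^2S/\eps .$$
Therefore
$$\frac1S\sum_{t<S}\E Z(t)\le C(q^*)^2/\eps .$$
For $S<q^*$ the same bound follows from $Z(t)\le Ct$. This proves throughput optimality.

In a feedforward network, $\Gamma/(\delta\eps)\le C\eps^{-2}$, and so $N_0\le C\eps^{-h-1}$. Since $\ln T_N\le CN^2\ln N$, the stated bound follows. \qed

\end{document}
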